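\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
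\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Ridge Curvature Characterizes the Image-Domain\\ Stability of Convolutional Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex regularization is stable in the measurement domain, but this says nothing about the part of the image that is not measured. We determine when it is also stable in the image domain. Call a real-valued convex regularizer on $\R^d$ stable if, for every linear forward operator, the set of reconstructions is a Lipschitz function of the data, uniformly in the regularization strength. We prove that a convolutional convex regularizer is stable at all image sizes if and only if, at each size, its Hessian has the form $\mat W^T\bSig(\vec x)\mat W$, with $\mat W$ fixed and $\bSig$ diagonal and nonnegative. For an arbitrary convex regularizer, this condition is equivalent to stability on pairs of images. For convex-ridge regularizers, we give the best Lipschitz constant that is valid for all profiles; it can be exponential in $d$. We then classify the convex, nondecreasing, Lipschitz activation functions for which input-convex networks of every depth are stable. Softplus, ELU, and ReLU qualify, with no strong convexity required. The quadratically smoothed ReLU is always stable with one hidden layer but can be unstable with two.
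\end{abstract}

\section{Introduction}
Many imaging devices return noisy linear measurements $\vec y\approx\mat H\vec x$ of an image $\vec x\in\R^d$, where $\mat H\in\R^{m\times d}$ has a large null space. The variational approach selects a reconstruction from
\begin{equation}\label{eq:var}
S_\lambda(\vec y)=\argmin_{\vec x\in\R^d}\ \tfrac12\|\mat H\vec x-\vec y\|^2+\lambda R(\vec x),
\end{equation}
where $\lambda>0$ and where the regularizer $R$ is now often learnt from data. Since trained reconstruction methods can be very sensitive to perturbations of $\vec y$ \cite{antun}, it is common to require that $R$ be convex. One option is a deep input-convex neural network (ICNN) \cite{amos,acr,cohen}. Another one, developed by Goujon \emph{et al.}\ \cite{crr}, is the convex-ridge regularizer (CRR)
\begin{equation}\label{eq:crr}
R(\vec x)=\sum_{i=1}^p\psi_i(\vec w_i^T\vec x)
\end{equation}
with learnable convex profiles $\psi_i$. It is trained once and then combined with any $\mat H$. A guarantee for such a regularizer should therefore cover every forward operator.

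\subsection{Known Stability Guarantees}
Convexity yields $\|\mat H\vec x_1-\mat H\vec x_2\|\le\|\vec y_1-\vec y_2\|$ for $\vec x_j\in S_\lambda(\vec y_j)$, see \cite[Proposition~III.2]{crr}. This does not control the component of $\vec x_1-\vec x_2$ in $\ker\mat H$, which is the one that the regularizer has to supply. The estimate of interest is
\begin{equation}\label{eq:goal}
\|\vec x_1-\vec x_2\|\le C\|\vec y_1-\vec y_2\|.
\end{equation}

Stability can be forced by the addition of a strongly convex term, as in \cite{acr}. This changes the model, and the resulting bound degenerates as $\lambda\to0$. Without such a term, the closest result is that of Neumayer and Altekr\"uger \cite[Theorem~6]{neumayer}. They prove \eqref{eq:goal} for CRRs with piecewise-quadratic profiles, with a non-explicit constant for each model and each $\lambda$. For $\ell_p$ penalties, local Lipschitz and H\"older bounds are given in \cite{pla}. There are also sufficient conditions \cite{vaiter} and characterizations \cite{nghia} for a linear error rate at one ground truth and for one operator.

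Two classical lines of work are relevant, too. Walkup and Wets characterized polyhedra by the Lipschitz continuity of their sections \cite{walkup}. Dikin, Stewart, and Todd showed that weighted least-squares solutions are bounded uniformly over all positive diagonal weights \cite{dikin,stewart,todd}. This extends to positive combinations of finitely many semidefinite weight matrices \cite{forsgren}, and a related uniform bound is known for best $\ell_p$ approximation \cite{finzel}.

\subsection{Toward a Criterion}
These results do not tell which convex regularizers satisfy \eqref{eq:goal} for all $\mat H$, nor whether depth is an obstacle. Even the existence of minimizers is delicate. It is proved in \cite[Proposition~III.1]{crr} for CRRs whose profiles attain their minimum, and its extension to more complex regularizers is left open there.

We answer these questions for real-valued convex functions in finite dimension. We call $R$ \emph{stable} if, for every $\mat H$, the set-valued form of \eqref{eq:goal} holds with a constant that is independent of $\lambda$. We say that $R$ has \emph{ridge curvature} if
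\begin{equation}\label{eq:rc}
\nabla^2R(\vec x)=\sum_{i=1}^p a_i(\vec x)\,\vec w_i\vec w_i^T,\qquad a_i\ge0,
\end{equation}
for finitely many fixed $\vec w_i$, in the sense of distributions. Unlike in \eqref{eq:crr}, each $a_i$ may depend on the whole image. Our contributions are the following.
\begin{itemize}
\item {\bf Characterization of Stability:} A convolutional convex regularizer is stable at all image sizes if and only if it has ridge curvature at all sizes (Theorem~\ref{th:conv}). A general convex $R$ has ridge curvature if and only if $R(\vec x_1)+R(\vec x_2)$ is stable (Theorem~\ref{th:main}). The key step is a converse of the Dikin--Stewart--Todd theorem.
\item {\bf Classification of Deep Convex Models:} Among the convex, nondecreasing, Lipschitz activation functions, we find exactly those for which all ICNNs are stable (Theorem~\ref{th:icnn}). One network with four neurons decides the matter for every depth and width.
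\item {\bf Optimal Constant for CRRs:} One explicit constant, which depends only on $\mat H$ and on the filters, is valid for all convex profiles. It cannot be improved (Theorem~\ref{th:suff}).
\item {\bf Existence of Minimizers:} If $R$ has ridge curvature and attains its minimum, then \eqref{eq:var} always has a solution (Corollary~\ref{co:exist}). This covers deep softplus and ELU networks that attain their minimum. It fails for general convex regularizers (Remark~\ref{rm:nonexist}).
\end{itemize}
The sufficiency of \eqref{eq:rc} builds directly on the weighted least-squares bound cited above. To our knowledge, its necessity and the classification of ICNNs are new. Our constants are not dimension-free, and Remark~\ref{rm:size} shows that the optimal one can be exponential in $d$.

\section{Stability and Curvature of a Regularizer}
We begin with precise versions of the two notions. All vector norms are Euclidean, and $\mat H^\dagger$ is the Moore--Penrose inverse.

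\subsection{General Setting}
Throughout, $R\colon\R^d\to\R$ is convex. We complete \eqref{eq:var} with
\begin{equation}
S_0(\vec y)=\argmin\{R(\vec x):\mat H\vec x=\vec y\},\qquad \vec y\in\ran\mat H.
\end{equation}
A set-valued map $S$ is \emph{$C$-Lipschitz} if, for all $\vec y_1,\vec y_2$ and every $\vec x_1\in S(\vec y_1)$, some $\vec x_2\in S(\vec y_2)$ satisfies \eqref{eq:goal}. For single-valued maps, this is the usual notion.

\begin{definition}\label{df:stable}
A family $\mathcal F$ of convex functions on $\R^d$ is \emph{stable} if, for every $m$ and every $\mat H\in\R^{m\times d}$, there is $C_{\mat H}$ such that $S_\lambda$ is $C_{\mat H}$-Lipschitz for all $R\in\mathcal F$ and all $\lambda>0$. A function $R$ is stable if $\{R\}$ is.
\end{definition}

The next lemma removes $\lambda$ from the problem. It also shows that the uniformity in $\lambda$ is automatic for a regularizer with a Lipschitz gradient.

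\begin{lemma}\label{lm:lambda}
Fix $R$ and $\mat H$.
\begin{enumerate}[label=(\roman*)]
\item The map $S_\lambda$ is $C$-Lipschitz for all $\lambda>0$ if and only if $S_0$ is $C$-Lipschitz.
\item If $\nabla R$ is Lipschitz and $S_\lambda$ is Lipschitz for one $\lambda>0$, then $S_0$ is Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $\vec x\in S_\lambda(\vec y)$ lies in $S_0(\mat H\vec x)$, so there is nothing to prove if all values of $S_0$ are empty. Otherwise, consider the convex function $r(\vec u)=\inf\{R(\vec x):\mat H\vec x=\vec u\}$. On $\ran\mat H$, it is never $+\infty$ and is finite at one point. Hence, it is finite on $\ran\mat H$, and
\begin{equation}\label{eq:factor}
S_\lambda(\vec y)=S_0\bigl(\prox_{\lambda r}(\vec y)\bigr).
\end{equation}
Since $\prox_{\lambda r}$ is nonexpansive, $S_\lambda$ is $C$-Lipschitz if $S_0$ is.

Conversely, let $\vec u_1,\vec u_2\in\ran\mat H$ and $\bnu_j\in\partial r(\vec u_j)\cap\ran\mat H$. By \eqref{eq:factor}, $S_0(\vec u_j)=S_\lambda(\vec u_j+\lambda\bnu_j)$. If $S_\lambda$ is $C$-Lipschitz, then every $\vec x_1\in S_0(\vec u_1)$ satisfies
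\begin{equation}\label{eq:dist}
\dist\bigl(\vec x_1,S_0(\vec u_2)\bigr)\le C\|\vec u_1-\vec u_2\|+C\lambda\|\bnu_1-\bnu_2\|.
\end{equation}
As $S_0(\vec u_2)$ is closed, letting $\lambda\to0$ proves (i). If $\nabla R$ is $L$-Lipschitz, we evaluate $R$ at $\vec x\pm\mat H^\dagger\vec e$ and get
\[
r(\vec u+\vec e)+r(\vec u-\vec e)-2r(\vec u)\le L\|\mat H^\dagger\vec e\|^2
\]
for $\vec u,\vec e\in\ran\mat H$. Thus, $r$ has a Lipschitz gradient on $\ran\mat H$, and (ii) follows from \eqref{eq:dist}.
\end{proof}

\subsection{Ridge Curvature}
For $\mat W=[\vec w_1\cdots\vec w_p]^T\in\R^{p\times d}$, we define the \emph{ridge cone}
\begin{equation}
\K(\mat W)=\{\mat W^T\bSig\mat W:\bSig\succeq0\text{ diagonal}\}.
\end{equation}
It is generated by the matrices $\vec w_i\vec w_i^T$ and is therefore closed and convex. Finitely many ridge cones are always contained in a single one, obtained by stacking their matrices.

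\begin{definition}
A convex $R$ has \emph{ridge curvature along $\mat W$} if $\nabla^2(R*\rho)(\vec x)\in\K(\mat W)$ for all $\vec x$ and all nonnegative $\rho\in C_c^\infty(\R^d)$.
\end{definition}

If $\nabla R$ is locally Lipschitz, this means that $\nabla^2R\in\K(\mat W)$ almost everywhere. For fixed $\mat W$, the property is preserved by nonnegative combinations and by locally uniform limits. By mollification, $R(\mat L\cdot+\vec b)$ then has ridge curvature along $\mat W\mat L$. Two examples follow.
\begin{itemize}
\item The CRR \eqref{eq:crr} has ridge curvature along $\mat W$ for all convex $\psi_i\colon\R\to\R$, smooth or not.
\item A maximum of finitely many affine functions $\vec a_i^T\vec x+b_i$ has ridge curvature along the differences $\vec a_i-\vec a_j$. Indeed, it is the uniform limit of $n^{-1}\log\sum_i\exp(n(\vec a_i^T\vec x+b_i))$. These functions have the Hessian $n\sum_{i<j}\pi_i\pi_j(\vec a_i-\vec a_j)(\vec a_i-\vec a_j)^T$, where the $\pi_i\ge0$ are the softmax weights.
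\end{itemize}

\section{Guarantees Under Ridge Curvature}
Here, we show that ridge curvature implies stability and we identify the constant.

\subsection{The Optimal Lipschitz Constant}
For $I\subset\{1,\ldots,p\}$, let $\mat W_I$ consist of the rows of $\mat W$ indexed by $I$. Let $\mat P_I$ be the orthogonal projector onto $\ker\mat W_I$, with $\mat P_\emptyset=\mat I$. We set
\begin{equation}\label{eq:chi}
\chi(\mat W,\mat H)=\max_I\|(\mat H\mat P_I)^\dagger\|.
\end{equation}
This is the largest noise amplification of least squares when some of the filter responses are known to vanish.

We use the following fact from \cite{bental}, which is a consequence of Cramer's rule and the Cauchy--Binet formula. Let $\mat B\in\R^{p\times k}$ have rank $k\ge1$ and let $\bSig\succ0$ be diagonal. Then, the minimizer of $\vec v\mapsto\|\bSig^{1/2}(\mat B\vec v+\vec c)\|$ is a convex combination of the vectors $-\mat B_I^{-1}\vec c_I$, where $I$ runs over the sets of $k$ rows for which $\mat B_I$ is invertible.

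\begin{lemma}\label{lm:wls}
Let $N=\ker\mat H\cap\ker\mat W$ and let $\bSig\succ0$ be diagonal. If $\bdel\perp N$ and $\mat W^T\bSig\mat W\bdel\perp\ker\mat H$, then
\[
\|\bdel\|\le\chi(\mat W,\mat H)\|\mat H\bdel\|.
\]
\end{lemma}
\begin{proof}
If $\ker\mat H=N$, then $\bdel=\mat H^\dagger\mat H\bdel$ and we take $I=\emptyset$. Otherwise, let the columns of $\mat Z$ be a basis of $\ker\mat H\cap N^\perp$. The matrix $\mat B=\mat W\mat Z$ has full column rank, and $\vec v=\vec 0$ minimizes $\|\bSig^{1/2}(\mat B\vec v+\mat W\bdel)\|$ by assumption. Hence, $\bdel$ is a convex combination of the vectors
\[
\bdel^I=\bdel-\mat Z\mat B_I^{-1}\mat W_I\bdel .
\]
Each of them lies in $\ker\mat W_I\cap N^\perp$ and satisfies $\mat H\bdel^I=\mat H\bdel$. Since $\mat B_I$ is invertible, $\ker\mat H\cap\ker\mat W_I=N$. Therefore, $\bdel^I=(\mat H\mat P_I)^\dagger\mat H\bdel$, which gives the bound.
\end{proof}

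\begin{theorem}\label{th:suff}
If $R$ has ridge curvature along $\mat W$, then $S_\lambda$ is $\chi(\mat W,\mat H)$-Lipschitz for every $\mat H$ and every $\lambda\ge0$. No smaller constant is valid for all $\lambda>0$ and all choices of the convex profiles $\psi_1,\ldots,\psi_p$ in \eqref{eq:crr}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:lambda}, it suffices to study $S_0$. Write $\chi=\chi(\mat W,\mat H)$, and let $\vec x_1\in S_0(\vec y_1)$ and $\vec y_2\in\ran\mat H$. With $\mat Q$ the orthogonal projector onto $N$, the function
\[
q(\vec x)=\tfrac12\|\mat W(\vec x-\vec x_1)\|^2+\tfrac12\|\mat Q(\vec x-\vec x_1)\|^2
\]
is strongly convex on the two fibers $X_j=\{\vec x:\mat H\vec x=\vec y_j\}$. For $\epsilon>0$ and a mollifier $\rho$, let $\vec z_j$ minimize $F=R*\rho+\epsilon q$ on $X_j$, and set $\bdel=\vec z_1-\vec z_2$. We integrate the Hessian along the segment from $\vec z_2$ to $\vec z_1$ and obtain
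\[
\nabla F(\vec z_1)-\nabla F(\vec z_2)=\mat W^T\bSig\mat W\bdel+\epsilon\mat Q\bdel
\]
with a diagonal $\bSig\succeq\epsilon\mat I$. By optimality, this vector is orthogonal to $\ker\mat H$. Its inner product with $\mat Q\bdel\in N$ is $\epsilon\|\mat Q\bdel\|^2$, so that $\mat Q\bdel=\vec 0$. Lemma~\ref{lm:wls} now gives $\|\vec z_1-\vec z_2\|\le\chi\|\vec y_1-\vec y_2\|$.

As $\rho$ tends to the Dirac mass, $F$ converges locally uniformly to $R+\epsilon q$. By strong convexity, the $\vec z_j$ converge to its minimizers on $X_j$. The first one is $\vec x_1$, and we denote the second one by $\vec x^\epsilon$. Thus, $\|\vec x_1-\vec x^\epsilon\|\le\chi\|\vec y_1-\vec y_2\|$, and $R(\vec x^\epsilon)\le R(\vec x)+\epsilon q(\vec x)$ for all $\vec x\in X_2$. Any cluster point of $\vec x^\epsilon$ as $\epsilon\to0$ is the required $\vec x_2\in S_0(\vec y_2)$.

For the last claim, take $\psi_i(t)=t^2$ for $i\in I$ and $\psi_i=0$ otherwise. Then, $\vec 0\in S_0(\vec 0)$. For $\vec y\in\ran(\mat H\mat P_I)$, the element of least norm in $S_0(\vec y)$ is $(\mat H\mat P_I)^\dagger\vec y$. Hence, any Lipschitz constant of $S_0$ is at least $\|(\mat H\mat P_I)^\dagger\|$.
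\end{proof}

In particular, the bound is unaffected by the training of the profiles and by the tuning of the scale $\mu$ in $R(\mu\vec x)$, which is a hyperparameter in \cite{crr}.

\begin{remark}\label{rm:size}
The size of $\chi$ depends on the modality. Suppose that $\mat H$ selects pixels and that $\mat W$ takes differences of neighbors. Then, $(\mat H\mat P_I)^\dagger$ fills each connected region with the mean of its samples, or with zero if there are none. Hence, $\chi\le\sqrt d$.

Suppose instead that $d=4k$, that $\mat W=\mat I$, and that $\mat H$ returns the unitary Fourier coefficients of index $|j|\le k$. This operator is injective on the signals supported on $2k+1$ consecutive samples. One of these is the coefficient vector $\vec x$ of $(1-z)^{2k}$, for which $\|\mat H\vec x\|\le2^k$ and $\|\vec x\|^2=\binom{4k}{2k}$. Hence, $\chi\ge2^k/\sqrt{4k+1}$.
\end{remark}

\subsection{Existence and Error Bounds}
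\begin{corollary}\label{co:exist}
Let $R$ have ridge curvature along $\mat W$.
\begin{enumerate}[label=(\roman*)]
\item If $R$ attains its minimum, then $S_\lambda(\vec y)\neq\emptyset$ for all $\mat H$, $\vec y$, and $\lambda>0$.
\item If $S_0(\mat H\vec x^\star)=\{\vec x^\star\}$, then every $\vec x\in S_\lambda(\vec y)$ satisfies
\[
\|\vec x-\vec x^\star\|\le\chi(\mat W,\mat H)\bigl(\|\mat H\vec x-\vec y\|+\|\mat H\vec x^\star-\vec y\|\bigr).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
A minimizer $\vec x_0$ of $R$ belongs to $S_\lambda(\mat H\vec x_0)$. A Lipschitz set-valued map with one nonempty value has no empty value, which gives (i). For (ii), apply Theorem~\ref{th:suff} to $\vec x\in S_0(\mat H\vec x)$.
\end{proof}

If the residual is kept at the level of the noise, the error is thus linear in the noise level. The constant is the same for all images that $R$ recovers from exact data.

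\section{Characterization of Stable Regularizers}
We now prove that stability forces ridge curvature. The first step extracts a finite set of directions from the stability constants.

\subsection{A Converse for Weighted Least Squares}
\begin{proposition}\label{pr:matrix}
Let $\mathcal A$ be a set of symmetric positive-semidefinite $(d\times d)$ matrices. Suppose that every subspace $V\subset\R^d$ admits a constant $C_V$ with the following property: for all $\mat A\in\mathcal A$ and $\bdel\in V^\perp$, there is $\vec v\in V$ such that
\begin{equation}\label{eq:P}
\mat A(\bdel+\vec v)\perp V\quad\text{and}\quad\|\vec v\|\le C_V\|\bdel\|.
\end{equation}
Then, $\mathcal A$ is contained in a ridge cone.
\end{proposition}
\begin{proof}
We first note that every positive-definite matrix has a neighborhood, among symmetric matrices, that is contained in a ridge cone. Indeed, it is interior to a simplex with positive-definite vertices, and the eigenvectors of these vertices provide the directions.

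We proceed by induction on $d$, the case $d=1$ being trivial. Neither the assumption nor the conclusion changes if we drop $\mat 0$ and rescale the other matrices, so let $\|\mat A\|=1$ on $\mathcal A$. The closure of $\mathcal A$ is compact. It therefore suffices to show, for each $\mat A_0$ in this closure, that the elements of $\mathcal A$ near $\mat A_0$ lie in one ridge cone.

Let $V=\ker\mat A_0$. By the first paragraph, we may assume that $V\neq\{\vec 0\}$. Moreover, $\dim V<d$ because $\|\mat A_0\|=1$. In orthonormal coordinates adapted to $V^\perp\oplus V$, we write
\[
\mat A=\begin{pmatrix}\mat A_{11}&\mat A_{21}^T\\ \mat A_{21}&\mat A_{22}\end{pmatrix}.
\]
The blocks $\mat A_{22}$ satisfy the assumption in the space $V$, as one sees by applying \eqref{eq:P} to subspaces of $V$ and to vectors $\bdel\in V$. By induction, there are finitely many unit vectors $\vec v_i\in V$, independent of $\mat A$, such that
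\[
\mat A_{22}=\sum_i a_i\vec v_i\vec v_i^T,\qquad a_i\ge0,\qquad\sum_i a_i=\tr\mat A_{22}.
\]
Next, we apply \eqref{eq:P} to $V$ itself and to the basis vectors of $V^\perp$. This gives $\mat A_{21}=\mat A_{22}\mat M$ for a matrix $\mat M$ whose columns have norm at most $C_V$. Hence, $\mat M^T\vec v_i$ lies in the fixed cube $[-C_V,C_V]^{d-\dim V}$. It is thus the mean of a random vertex $\bxi_i$ of that cube. Since $\sum_i a_i\vec v_i\,\E\bxi_i^T=\mat A_{22}\mat M=\mat A_{21}$, we have
\begin{equation}\label{eq:split}
\mat A=\sum_i a_i\,\E\begin{pmatrix}\bxi_i\\ \vec v_i\end{pmatrix}\begin{pmatrix}\bxi_i\\ \vec v_i\end{pmatrix}^{\!T}+\begin{pmatrix}\mat D&\mat 0\\ \mat 0&\mat 0\end{pmatrix},
\end{equation}
where $\mat D=\mat A_{11}-\sum_i a_i\,\E[\bxi_i\bxi_i^T]$.

The sum in \eqref{eq:split} involves only finitely many directions, and these do not depend on $\mat A$. As $\mat A\to\mat A_0$, we have $\sum_i a_i\to0$, so that $\mat D$ tends to the positive-definite block $(\mat A_0)_{11}$. By the first paragraph, $\mat D$ lies in a fixed ridge cone for all $\mat A$ close to $\mat A_0$. This completes the induction.
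\end{proof}

\subsection{Necessity of Ridge Curvature}
An operator $\mat H$ probes $R$ only at points with a subgradient orthogonal to $\ker\mat H$, whereas Proposition~\ref{pr:matrix} requires a bound at all points. We remove this mismatch with two copies of the image. Let $R^{(2)}(\vec x_1,\vec x_2)=R(\vec x_1)+R(\vec x_2)$, as in the slice-wise regularization of a volume. At a point $(\vec x,\vec x)$, the two first-order terms cancel in every direction $(\vec v,-\vec v)$, while the curvatures add up.

\begin{theorem}\label{th:main}
For a family $\mathcal F$ of real-valued convex functions on $\R^d$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is one matrix $\mat W$ along which every $R\in\mathcal F$ has ridge curvature.
\item The family $\{R^{(2)}:R\in\mathcal F\}$ is stable.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), every $R^{(2)}$ has ridge curvature along the block-diagonal matrix with two blocks $\mat W$. Theorem~\ref{th:suff} then gives (ii).

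Assume (ii). For $R\in\mathcal F$ and $\lambda>0$, consider the Moreau envelope
\[
M(\vec z)=\min_{\vec x}\ \tfrac12\|\vec x-\vec z\|^2+\lambda R(\vec x).
\]
It is convex, and its gradient $\vec z-\prox_{\lambda R}(\vec z)$ is Lipschitz. Let $\mathcal A$ collect the Hessians $\nabla^2M(\vec z)$ over all $R\in\mathcal F$, all $\lambda>0$, and all points $\vec z$ at which $\nabla M$ is differentiable. We verify that $\mathcal A$ satisfies \eqref{eq:P}.

Given a subspace $V$, set $\tilde V=\{(\vec v,-\vec v):\vec v\in V\}$ and let $\mat H$ be the orthogonal projector onto $\tilde V^\perp\subset\R^{2d}$. Let $C$ be the constant that (ii) provides for $\mat H$. For $\vec y\in\tilde V^\perp$, the optimality condition for $R^{(2)}$ reads
\begin{equation}\label{eq:opt}
\vec u\in S_\lambda(\vec y)\iff\vec u=\prox_{\lambda R^{(2)}}\bigl(\vec y+(\mat I-\mat H)\vec u\bigr).
\end{equation}
Fix $\mat A=\nabla^2M(\vec z)\in\mathcal A$ and $\bdel\in V^\perp$, and put $\vec x=\prox_{\lambda R}(\vec z)$. The data $\vec y_t=(\vec z+t\bdel,\vec z-t\bdel)$ lie in $\tilde V^\perp$, and so does $\vec u_0=(\vec x,\vec x)$. By \eqref{eq:opt}, $\vec u_0\in S_\lambda(\vec y_0)$. For $t>0$, stability gives some $\vec u_t\in S_\lambda(\vec y_t)$ with $\|\vec u_t-\vec u_0\|\le\sqrt2\,Ct\|\bdel\|$. Consequently,
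\[
(\mat I-\mat H)\vec u_t=t(\vec v_t,-\vec v_t),\qquad\vec v_t\in V,\quad\|\vec v_t\|\le C\|\bdel\|.
\]
The residual of the proximal step in \eqref{eq:opt} is $\vec y_t-\mat H\vec u_t$, which is orthogonal to $\tilde V$. Its two components are $\nabla M(\vec z\pm t(\bdel+\vec v_t))$. Hence,
\[
\nabla M\bigl(\vec z+t(\bdel+\vec v_t)\bigr)-\nabla M\bigl(\vec z-t(\bdel+\vec v_t)\bigr)\perp V.
\]
We divide by $2t$ and let $t\to0$ along a sequence for which $\vec v_t$ converges. This proves \eqref{eq:P} with $C_V=C$.

By Proposition~\ref{pr:matrix}, $\mathcal A\subset\K(\mat W)$ for some $\mat W$. By Rademacher's theorem, every $M/\lambda$ then has ridge curvature along $\mat W$. As $\lambda\to0$, these functions converge locally uniformly to $R$, which proves (i).
\end{proof}

\begin{remark}
The second copy cannot be omitted. The Euclidean norm is stable, since $S_0(\vec y)=\{\mat H^\dagger\vec y\}$. For $d\ge2$, it does not have ridge curvature. Indeed, the kernel of its Hessian at $\vec x\ne\vec 0$ is $\R\vec x$, whereas only finitely many kernels occur in a ridge cone.
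\end{remark}

For a convolutional regularizer, the two copies fit into one image. Let $f$ be a real-valued convex function of an $(r\times r)$ patch, normalized so that $f(\vec 0)=0$. For an $(n\times n)$ image $\vec x$ extended by zero, we set
\begin{equation}\label{eq:convreg}
R_n(\vec x)=\sum_{\vec k\in\mathbb Z^2}f\bigl(\vec x|_{\vec k+\{1,\ldots,r\}^2}\bigr).
\end{equation}
The function $f$ is otherwise arbitrary. For instance, it may be a deep ICNN with receptive field $(r\times r)$.

\begin{theorem}\label{th:conv}
The regularizers \eqref{eq:convreg} are stable for all $n$ if and only if each $R_n$ has ridge curvature along some $\mat W_n$. If $\nabla f$ is Lipschitz, this is also equivalent to the Lipschitz continuity of $S_1$ for all $n$ and all $\mat H$.
\end{theorem}
\begin{proof}
Ridge curvature is sufficient by Theorem~\ref{th:suff}. For the converse, we note that stability is inherited by the restriction of $R$ to a subspace $U$. Indeed, extend an operator $\mat H$ on $U$ to $\vec x\mapsto(\mat H\mat P\vec x,\vec x-\mat P\vec x)$, where $\mat P$ is the orthogonal projector onto $U$. At the data $(\vec y,\vec 0)$, the map $S_0$ of the extension coincides with that of $R|_U$, and Lemma~\ref{lm:lambda}(i) applies.

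Now, let $U$ consist of the images of side $2n+r$ that are supported on two fixed $(n\times n)$ windows separated by $r$ columns. No patch meets both windows, so the restriction of $R_{2n+r}$ to $U$ is $R_n^{(2)}$. By Theorem~\ref{th:main}, $R_n$ has ridge curvature. The last claim follows from Lemma~\ref{lm:lambda}.
\end{proof}

\section{Consequences for Deep Convex Regularizers}
Let $\varphi\colon\R\to\R$ be convex, nondecreasing, and Lipschitz. The \emph{$\varphi$-networks} on $\R^d$ form the smallest class that contains the affine functions and is closed under nonnegative combinations and under $f\mapsto\varphi\circ f$. These are the ICNNs \cite{amos} with activation $\varphi$, of any depth and width. With one hidden layer, they are CRRs and hence stable. With more layers, the answer depends on $\varphi$, as illustrated in Table~\ref{tab:act}.

\begin{table}[t]
\centering
\caption{Stability of ICNNs according to Theorem~\ref{th:icnn}.}
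\label{tab:act}
\setlength\tabcolsep{3pt}
\begin{tabular}{lcl}
\toprule
Activation & All stable & Reason\\
\midrule
ReLU, leaky ReLU & yes & piecewise affine\\
Softplus & yes & $\varphi''=\varphi'(1-\varphi')$\\
ELU, $\varphi'=\min(\mathrm e^t,1)$ & yes & $\varphi''=\varphi'$ where $\varphi'<1$\\
Smoothed ReLU \eqref{eq:huber} & no & $\varphi''/\varphi'=1/t$ on $(0,1)$\\
$(t+\sqrt{t^2+4})/2$ & no & $\varphi''\sim2(\varphi')^{3/2}\to0$ at $-\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Classification of Activation Functions}
\begin{theorem}\label{th:icnn}
For a convex, nondecreasing, Lipschitz $\varphi$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every $\varphi$-network, in every dimension, has ridge curvature and is therefore stable.
\item The network
\begin{equation}\label{eq:test}
\varphi\bigl(x_1+\varphi(x_2)\bigr)+\varphi\bigl(x_3+\varphi(x_4)\bigr)
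\end{equation}
on $\R^4$ is stable.
\item Either $\varphi$ is piecewise affine with finitely many pieces, or $\varphi'$ is Lipschitz and there are a nonempty finite set $T\subset\R$ and constants $c,C>0$ such that
\begin{equation}\label{eq:act}
c\dist(\varphi'(t),T)\le\varphi''(t)\le C\varphi'(t)\quad\text{a.e.}
\end{equation}
\end{enumerate}
If $\varphi'$ is Lipschitz and (iii) fails, then there is an $\mat H$ for which the map $S_\lambda$ of \eqref{eq:test} is not Lipschitz for any $\lambda>0$.
\end{theorem}
\begin{proof}
Clearly, (i) implies (ii). The last claim follows from the equivalence and Lemma~\ref{lm:lambda}.

\emph{(ii) implies (iii).} By Theorem~\ref{th:main}, $G(\vec x)=\varphi(x_1+\varphi(x_2))$ has ridge curvature. After rescaling, each of its directions is $(0,1)$ or $(1,\tau)$, with $\tau$ in a finite set $T$. We add $0$ and $1+\Lip(\varphi)$ to $T$. For consecutive elements $a<b$ of $T$, set $\vec p=(-a,1)$ and $\vec q=(-b,1)$. Every direction $\vec w$ satisfies $(\vec w^T\vec p)(\vec w^T\vec q)\ge0$, so that $\partial_{\vec p}\partial_{\vec q}G\ge0$ as a distribution. Since $G$ is Lipschitz, it follows by mollification that
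\begin{equation}\label{eq:weak}
\int_{\R^2}\partial_{\vec q}G\;\partial_{\vec p}\Theta\le0
\end{equation}
for every compactly supported Lipschitz function $\Theta\ge0$.

We use the variables $t=x_1+\varphi(x_2)$ and $u=x_2$. This change of variables is bi-Lipschitz and preserves the Lebesgue measure. For $\Theta=\alpha(t)\beta(u)$ with nonnegative $\alpha,\beta\in C_c^\infty(\R)$, we have almost everywhere that
\begin{align*}
\partial_{\vec q}G&=\varphi'(t)\bigl(\varphi'(u)-b\bigr),\\
\partial_{\vec p}\Theta&=\alpha'(t)\bigl(\varphi'(u)-a\bigr)\beta(u)+\alpha(t)\beta'(u).
\end{align*}
With $\varphi''$ viewed as a nonnegative measure, \eqref{eq:weak} becomes
\[
\langle\varphi'',\alpha\rangle\int(\varphi'-a)(b-\varphi')\beta\le\langle\varphi'',\beta\rangle\int\varphi'\alpha .
\]
For fixed $\alpha$, this is an inequality between two measures tested against $\beta$, and the larger one is nonnegative. We may thus replace $(\varphi'-a)(b-\varphi')$ by its positive part. For $s\in[a,b]$, it holds that $(s-a)(b-s)\ge\frac12(b-a)\dist(s,T)$. By summing over the gaps of $T$, we get some $c_0>0$ with
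\begin{equation}\label{eq:two}
c_0\langle\varphi'',\alpha\rangle\int\dist(\varphi',T)\beta\le\langle\varphi'',\beta\rangle\int\varphi'\alpha .
\end{equation}
Suppose that $\varphi$ is not piecewise affine with finitely many pieces. Since $\varphi'$ is monotone, $\dist(\varphi',T)$ does not vanish almost everywhere. We fix $\beta$ with $\int\dist(\varphi',T)\beta>0$ and let $\alpha$ vary. This gives $\varphi''\le C\varphi'$ as measures, so that $\varphi'$ is Lipschitz. Then, we fix $\alpha$ with $\langle\varphi'',\alpha\rangle>0$ and let $\beta$ vary. This gives the lower bound in \eqref{eq:act}.

\emph{(iii) implies (i).} In the piecewise-affine case, every network is a maximum of finitely many affine functions and has ridge curvature. Otherwise, \eqref{eq:act} holds with $\Lambda=\Lip(\varphi)>0$, and every network has a bounded and Lipschitz gradient. We may assume that $\{0,\Lambda\}\subset T\subset[0,\Lambda]$.

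The Hessian of $\varphi\circ f$ contains a multiple of $\nabla f\nabla f^T$, whose direction varies continuously. To absorb this term, we imitate the covariance formula for the Hessian of log-sum-exp. For $\gamma>0$, we say that $f$ has Property~$(\mathrm C_\gamma)$ if there are a finite set $Q\subset\R^d$ and a ridge cone $\K$ such that, for almost every $\vec x$, some $Q$-valued random vector $\bxi$ satisfies
\begin{equation}\label{eq:inv}
\E\bxi=\nabla f(\vec x),\qquad\nabla^2f(\vec x)-\gamma\Cov(\bxi)\in\K.
\end{equation}
We always include $Q$ and $Q-Q$ among the directions of $\K$. Then, $\K$ contains $\E[\bxi\bxi^T]$. It also contains $\Cov(\bxi)=\frac12\E[(\bxi-\bxi')(\bxi-\bxi')^T]$, where $\bxi'$ is an independent copy of $\bxi$. Hence, $(\mathrm C_\gamma)$ implies ridge curvature, and it persists when $\gamma$ decreases. It also implies $(\mathrm C_{n\gamma})$ for every integer $n\ge1$, because the average of $n$ independent copies of $\bxi$ takes its values in a fixed finite set and has covariance $\Cov(\bxi)/n$. The property is therefore independent of $\gamma$.

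Affine functions have it, with a deterministic $\bxi$. It is preserved by sums, for which we add independent vectors. It is also preserved by multiplication with $\kappa>0$, for which we use $\kappa\bxi$ and $\gamma/\kappa$. It remains to treat $g=\varphi\circ f$, where $f$ satisfies \eqref{eq:inv} with $\gamma=C+c$.

With $s=\varphi'(f(\vec x))$, we have for almost every $\vec x$ that
\[
\nabla g=s\nabla f,\qquad\nabla^2g=s\nabla^2f+k\nabla f\nabla f^T
\]
for some $k$ with $c\dist(s,T)\le k\le Cs$. Indeed, we can take $k=\varphi''(f(\vec x))$ unless $f(\vec x)$ lies in the exceptional null set of \eqref{eq:act}. On the preimage of that set, $\nabla f$ vanishes almost everywhere. There, we take $k=Cs$, which is admissible by the continuity of $\varphi'$.

Let $\eta$ be a random variable that is independent of $\bxi$, has mean $s$, and is supported on two consecutive points of $T$. Then,
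\[
\Var(\eta)\le\Lambda\dist(s,T)\le k/\gamma',\qquad\text{where }\gamma'=c/\Lambda.
\]
The vector $\eta\bxi$ takes its values in a fixed finite set and has mean $\nabla g$. With $\bGam=\Cov(\bxi)$, its covariance is $\Var(\eta)\E[\bxi\bxi^T]+s^2\bGam$. Since $\nabla f\nabla f^T=\E[\bxi\bxi^T]-\bGam$, we obtain
\begin{align*}
\nabla^2g-\gamma'\Cov(\eta\bxi)={}&s\,(\nabla^2f-\gamma\bGam)\\
&+\bigl(k-\gamma'\Var(\eta)\bigr)\E[\bxi\bxi^T]\\
&+(s\gamma-k-\gamma's^2)\,\bGam.
\end{align*}
The three matrices on the right lie in $\K$. Their coefficients are nonnegative, the last one because $k+\gamma's^2\le(C+c)s$. Hence, $g$ has Property~$(\mathrm C_{\gamma'})$, and (i) follows by induction on the construction of the network.
\end{proof}

The last part of the proof also applies when each neuron has its own activation function, provided that all of them have Lipschitz derivatives and satisfy \eqref{eq:act}. Any CRR can be added to the network as well. In particular, Corollary~\ref{co:exist} applies to ICNNs with ELU activations, the type of model used in \cite{cohen}.

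\subsection{How Depth Can Break the Guarantees}
The derivatives of the profiles in \cite{crr} are nondecreasing linear splines. A simple instance is the smoothed ReLU, defined by
\begin{equation}\label{eq:huber}
\varphi(0)=0,\qquad\varphi'(t)=\min\bigl(\max(t,0),1\bigr).
\end{equation}
For this activation, stability already fails with bounded data, a fixed $\lambda$, and unique minimizers. Moreover, the best possible H\"older exponent decays at least exponentially with the depth.

\begin{proposition}\label{pr:holder}
Let $\varphi$ be given by \eqref{eq:huber}, let $n\ge1$, and let $\mat H\vec x=(x_1,x_2)$ on $\R^3$. There is a $\varphi$-network with $n+1$ hidden layers and the following property. For every $\epsilon\in(0,1]$, there are $\vec y,\vec y'\in[0,1]^2$ with $S_1(\vec y)=\{\vec x\}$ and $S_1(\vec y')=\{\vec x'\}$ such that
\[
\|\vec y-\vec y'\|\le\epsilon^{2^n}\quad\text{and}\quad\|\vec x-\vec x'\|\ge\epsilon/3.
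\]
\end{proposition}
\begin{proof}
Let $h$ be the $n$-fold composition of $\varphi$ and let $q=2^n$. On $[0,1]$, we have $h(t)=2(t/2)^q$. We take
\[
R(\vec x)=\varphi\bigl(h(x_3)-x_1\bigr)+\varphi\bigl(h(x_2-x_3)\bigr),
\]
together with $\vec y=(h(\epsilon),\epsilon)$ and $\vec y'=(0,\epsilon)$. For $\vec y$, the objective is nonnegative and vanishes only at $\vec x=(h(\epsilon),\epsilon,\epsilon)$.

For $\vec y'$, set $\theta=2^{-1/(2q-1)}\ge1/2$ and let $t>0$ solve
\[
(1+\theta)t+h(\theta t)h'(\theta t)=\epsilon.
\]
Then, $t\le2\epsilon/3$ and $h(\theta t)h'(\theta t)=\frac12h(t)h'(t)$. It follows that the gradient of the objective vanishes at $\vec x'=(h(t)/2,(1+\theta)t,t)$. The Hessian at this point is positive-definite because $\partial_3^2R(\vec x')>0$, so that $\vec x'$ is the unique minimizer. Finally, $\|\vec y-\vec y'\|=h(\epsilon)\le\epsilon^q$ and $x_3-x_3'\ge\epsilon/3$.
\end{proof}

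Theorem~\ref{th:icnn} also provides a remedy. Suppose that $\varphi'$ is a bounded nondecreasing linear spline with finitely many knots and that $\inf\varphi'>0$. Then, \eqref{eq:act} holds with $T$ the set of values of $\varphi'$ on its flat pieces. Hence, an arbitrarily small leak in \eqref{eq:huber} restores stability at every depth.

\begin{remark}\label{rm:nonexist}
The two types of activation in Theorem~\ref{th:icnn}(iii) cannot be mixed freely. The convex network
\[
R(\vec x)=\mathrm{ReLU}\bigl(x_1+\log(1+\mathrm e^{x_2})\bigr)
\]
attains its minimum. Yet, for $\mat H\vec x=x_1$ and $y=0$, the objective in \eqref{eq:var} is positive everywhere and has infimum zero. The existence result of \cite{crr} therefore does not extend to all convex regularizers that attain their minimum.
\end{remark}

\section{Conclusion}
Convexity alone does not make a reconstruction stable in the image domain. For convolutional convex regularizers, Lipschitz stability for all image sizes and forward operators, uniformly in $\lambda$, holds exactly when the curvature at each size is carried by finitely many directions. CRRs have this property for all profiles. Deep ICNNs with a Lipschitz activation have it for all weights exactly when that activation is piecewise affine or satisfies \eqref{eq:act}.

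The characterization concerns the finiteness of the Lipschitz constant. It remains open for which filter banks and modalities the constant \eqref{eq:chi} grows only polynomially with the resolution. It is also open whether the matrices $\mat W_n$ in Theorem~\ref{th:conv} can always be taken from a single finite filter bank.

\begin{thebibliography}{99}
\bibitem{antun} V.~Antun, F.~Renna, C.~Poon, B.~Adcock, and A.~C. Hansen, ``On instabilities of deep learning in image reconstruction and the potential costs of AI,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~117, 2020.
\bibitem{amos} B.~Amos, L.~Xu, and J.~Z. Kolter, ``Input convex neural networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{acr} S.~Mukherjee, S.~Dittmer, Z.~Shumaylov, S.~Lunz, O.~\"Oktem, and C.-B. Sch\"onlieb, ``Learned convex regularizers for inverse problems,'' arXiv:2008.02839, 2020.
\bibitem{cohen} R.~Cohen, Y.~Blau, D.~Freedman, and E.~Rivlin, ``It has potential: Gradient-driven denoisers for convergent solutions to inverse problems,'' in \emph{Proc. NeurIPS}, 2021.
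\bibitem{crr} A.~Goujon, S.~Neumayer, P.~Bohra, S.~Ducotterd, and M.~Unser, ``A neural-network-based convex regularizer for inverse problems,'' arXiv:2211.12461, 2022.
\bibitem{neumayer} S.~Neumayer and F.~Altekr\"uger, ``Stability of data-dependent ridge-regularization for inverse problems,'' arXiv:2406.12289, 2024.
\bibitem{pla} P.~del Aguila Pla, S.~Neumayer, and M.~Unser, ``Stability of image-reconstruction algorithms,'' arXiv:2206.07128, 2022.
\bibitem{vaiter} S.~Vaiter, G.~Peyr\'e, and J.~M. Fadili, ``Low complexity regularization of linear inverse problems,'' arXiv:1407.1598, 2014.
\bibitem{nghia} T.~T.~A. Nghia, H.~N. Pham, and N.~V. Vo, ``Stable recovery of regularized linear inverse problems,'' arXiv:2412.11313, 2024.
\bibitem{walkup} D.~W. Walkup and R.~J.-B. Wets, ``A Lipschitzian characterization of convex polyhedra,'' \emph{Proc. Amer. Math. Soc.}, vol.~23, 1969.
\bibitem{dikin} I.~I. Dikin, ``On the speed of an iterative process,'' \emph{Upravlyaemye Sistemy}, vol.~12, 1974.
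\bibitem{stewart} G.~W. Stewart, ``On scaled projections and pseudoinverses,'' \emph{Linear Algebra Appl.}, vol.~112, 1989.
\bibitem{todd} M.~J. Todd, ``A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm,'' \emph{Oper. Res.}, vol.~38, 1990.
\bibitem{forsgren} A.~Forsgren and G.~Sporre, ``On weighted linear least-squares problems related to interior methods for convex quadratic programming,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~23, 2001.
\bibitem{finzel} M.~Finzel and W.~Li, ``Uniform Lipschitz continuity of best $\ell_p$-approximations by polyhedral sets,'' \emph{J. Math. Anal. Appl.}, vol.~228, 1998.
\bibitem{bental} A.~Ben-Tal and M.~Teboulle, ``A geometric property of the least squares solution of linear equations,'' \emph{Linear Algebra Appl.}, vol.~139, 1990.
\end{thebibliography}

\end{document}
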